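\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}\newcommand{\cX}{\mathcal X}
\newcommand{\opt}{\mathsf{opt}}\newcommand{\val}{\mathsf{val}}
\newcommand{\dist}{\mathrm{dist}}\newcommand{\dep}{\mathrm{dep}}
\newcommand{\Ex}{\mathbb E}\newcommand{\eps}{\epsilon}
\newcommand{\sfec}{\textsc{Set Family Edge Cover}}

\title{Approximation schemes for covering non-symmetric set families in planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

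\begin{document}
\maketitle

\begin{abstract}
A set family is \textbf{disjointness compliable} if, whenever a member is split into two parts, one of the parts is a member. These are the proper families of Goemans and Williamson without the symmetry axiom. We consider covering such a family by a min-cost edge set of a planar graph. We give a randomized polynomial time approximation scheme for the union of a constant number of semi-uncrossable disjointness compliable families, given by membership oracles, and one \textbf{quota family} $\{S: b(S)<\max_{v\in S}r_v\}$, where the charges $b$ and the quotas $r\ge0$ are integers written in binary.

In particular, \textsc{Unbalanced Point-to-Point Connection} and \textsc{Multiroot Quota Tree} admit expected ratio $1+\eps$ in planar graphs and in the Euclidean plane; the best published ratio we know of for these problems is $8+\eps$. The scheme also applies to finding a Steiner forest in which every component has no node or at least $k$ nodes of a given set, where the known ratio was $2$. For quota families we use Le's scheme for planar $k$-MST as a black box. Without a quota family it is not needed.
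\end{abstract}

\section{Introduction}\label{s:intro}

Let $G=(V,E)$ be an undirected graph with $n$ nodes. An edge \textbf{covers} a set $S\subseteq V$ if exactly one of its ends is in $S$, and $d_J(S)$ counts the edges of $J$ that cover $S$. We study the following problem.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\underline{\sfec}\\
\emph{Input:} A graph $G=(V,E)$, rational edge costs $c\ge0$, and a family $\cF$ of non-empty subsets of $V$.\\
\emph{Output:} A cheapest $J\subseteq E$ that covers every member of $\cF$.
\end{minipage}}
\end{center}

We assume that a cover exists and denote the optimal cost by $\opt$. Call a set \textbf{good} if it is not in $\cF$. The family $\cF$ is:
\begin{itemize}
\item \textbf{disjointness compliable} if the union of two disjoint good sets is good;
\item \textbf{proper} if it is disjointness compliable and closed under complements;
\item \textbf{monotone} if it is closed under taking non-empty subsets;
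\item \textbf{semi-uncrossable} if for all $A,B\in\cF$, either both $A\setminus B$ and $B\setminus A$ are in $\cF$, or $\cF$ contains $A\cap B$ and at least one of $A\cup B$, $A\setminus B$, $B\setminus A$.
\end{itemize}
For a disjointness compliable family, $J$ is a cover exactly when all components of $(V,J)$ are good.

Goemans and Williamson \cite{GW} obtained ratio $2$ for proper families. Williamson, Goemans, Mihail, and Vazirani \cite{WGMV} extended this to uncrossable families, and Nutov \cite{N} to semi-uncrossable ones. The last extension matters only in the absence of symmetry, and its main use is for \textbf{combinations} of problems, in which one covers the union of their families. One motivation given in \cite{N} is a non-symmetric problem outside this class, \textsc{Unbalanced Point-to-Point Connection}: nodes have integer charges, and every component must have non-negative total charge. Logarithmic ratios for it appear in \cite{HKKN,FSS,NV}, and Zhao and Xiao \cite{ZX} recently obtained $8+\eps$.

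In planar graphs, polynomial time approximation schemes are known for \textsc{Steiner Tree} \cite{BKM} and \textsc{Steiner Forest} \cite{BHM}. Le \cite{Le} recently gave a randomized scheme for $k$-MST, the problem of finding a cheapest tree with at least $k$ nodes. The non-symmetric problems combine two difficulties. As in $k$-MST, we do not know which nodes will be connected. In addition, the solution has an unbounded number of components, and these compete for the same nodes. We overcome both difficulties for the following two types of families and their unions.

\begin{definition}
A disjointness compliable family has \textbf{absorption number} at most $q$ if the following holds. Whenever $K,B_1,\dots,B_m$ are pairwise disjoint, all $B_i$ are good, and $K\cup B_1\cup\dots\cup B_m$ is good, there is $I\subseteq\{1,\dots,m\}$ with $|I|\le q$ such that $K\cup\bigcup_{i\in I}B_i$ is good.
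\end{definition}

\begin{definition}
Given integer charges $b(v)$ of any sign and integer quotas $r_v\ge0$, all written in binary, their \textbf{quota family} is $\{S\neq\emptyset: b(S)<\max_{v\in S}r_v\}$.
\end{definition}

Quota families are disjointness compliable, and so is any union of disjointness compliable families. An algorithm has \textbf{expected ratio} $\alpha$ if it runs in polynomial time, always returns a feasible solution, and has expected cost at most $\alpha\cdot\opt$. Our main result is the following.

\begin{theorem}\label{t:main}
Fix $q$ and $\eps>0$, and suppose that $k$-MST in planar graphs admits a constant expected ratio $\alpha$. Let $\cA$ be a disjointness compliable family with absorption number at most $q$, given by a membership oracle, and let $\cB$ be a quota family. Then \sfec{} with $\cF=\cA\cup\cB$ admits expected ratio $\alpha+\eps$ in planar graphs. If $\cB=\emptyset$, then expected ratio $1+\eps$ is achieved without any algorithm for $k$-MST.
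\end{theorem}

The absorption number places the classes of \cite{GW} and \cite{N} at the first two levels of a hierarchy that is closed under combination.

\begin{theorem}\label{t:abs}
Let $\cA,\cA'$ be disjointness compliable families on $V$.
\begin{enumerate}[(i)]
\item If $\cA$ is proper, then its absorption number is $0$.
\item $\cA$ is semi-uncrossable if and only if its absorption number is at most $1$.
\item The absorption number of $\cA\cup\cA'$ is at most the sum of those of $\cA$ and $\cA'$.
\end{enumerate}
\end{theorem}

Le \cite{Le} proved that planar $k$-MST admits expected ratio $1+\eps$ for every fixed $\eps>0$. This gives the following.

\begin{corollary}\label{c:ptas}
For every fixed $\eps>0$, covering the union of one quota family and a constant number of semi-uncrossable disjointness compliable families, given by membership oracles, admits expected ratio $1+\eps$ in planar graphs and in the Euclidean plane.
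\end{corollary}

Three examples explain the assumptions of Theorem~\ref{t:main}.

\medskip\noindent
\textbf{Example 1.} \emph{Disjointness compliability alone is not enough.}
Let $G$ be a star with center $s$, and let several groups of leaves be given. The sets that contain $s$ and miss some group form a disjointness compliable family. Covering it is the \textsc{Hitting Set} problem.

\medskip\noindent
\textbf{Example 2.} \emph{Semi-uncrossability alone is not enough.}
\textsc{Tree Augmentation} asks to cover a laminar family, and it is APX-hard \cite{KKL}. Give every edge private copies of its ends. The family remains laminar, hence semi-uncrossable, and the graph becomes a matching.

\medskip\noindent
\textbf{Example 3.} \emph{The dependence on $\alpha$ is necessary.}
Give a root charge $1-k$, give all other nodes charge $1$, and let $r=0$. Covering this quota family is rooted $k$-MST. So by Theorem~\ref{t:main}, in planar graphs \textsc{Unbalanced Point-to-Point Connection} has the same approximability as $k$-MST, up to an additive $\eps$.

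\medskip
The scheme of \cite{BHM} starts from a subgraph of cost $O(\opt)$ that contains a near optimal solution. We do not construct such a subgraph. We cut an optimal solution into pieces that can be recomputed independently, and we show that its components can be arranged, at small cost, in a laminar family of sets with short descriptions. A dynamic program over these sets then builds one component at a time. It tracks the charge of this component exactly, and it uses absorption to satisfy $\cA$ by adding at most $q$ short paths.

Several tools are borrowed: moat growing \cite{GW}, prize-collecting clustering and its pruning rule \cite{BHM}, mortar graphs \cite{BKM}, layering of the dual graph \cite{K}, and low diameter partitions \cite{KPR}. Describing a component by a few centers appears in \cite{AK,BHM}, and the passage from $k$-MST to binary profits is in the spirit of \cite{FSS}. Zhao and Xiao \cite{ZX} also connect nodes that are hard to separate and then work inside small cuts; their reduction applies to all graphs but loses a constant factor.

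Section~\ref{s:app} proves Theorem~\ref{t:abs} and Corollary~\ref{c:ptas} and lists applications. Section~\ref{s:main} proves Theorem~\ref{t:main}.

\section{Applications}\label{s:app}

We begin with Theorem~\ref{t:abs}. Let $K,B_1,\dots,B_m$ be as in the definition of the absorption number.

For (i), the complement of $K\cup B_1\cup\dots\cup B_m$ is good. Adding the sets $B_i$ to it shows that $V\setminus K$ is good, and hence so is $K$.

For (ii), let $\cA$ be semi-uncrossable, and let $I$ be inclusion minimal such that $K\cup\bigcup_{i\in I}B_i$ is good. If $|I|\ge2$, split $I$ into two non-empty parts, with unions $X$ and $Y$. Then $K\cup X$ and $K\cup Y$ are in $\cA$, while their union and both differences are good, a contradiction. Conversely, let the absorption number be at most $1$, and let $A,B\in\cA$ have a good difference. Then $A\cap B\in\cA$ by disjointness compliability. If $A\cup B$, $A\setminus B$ and $B\setminus A$ were all good, then absorption with $K=A\cap B$ would make one of $A\cap B,A,B$ good, which is false.

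For (iii), take the union of the two index sets. Adding further sets $B_i$ keeps a set good for each of the families. This proves Theorem~\ref{t:abs}.

\medskip
The planar case of Corollary~\ref{c:ptas} is now immediate. In the Euclidean case $V$ is a set of points, and Steiner points are allowed. For all distinct $u,v\in V$, take a grid of spacing about $\eps|uv|/n$ on the square of side $2|uv|$ centered at $u$. Consider a tree of an optimal solution, and let $u,v$ be its two farthest points of $V$. The tree has at most $n$ Steiner points, all of degree $3$ and all in this square. Moving them to the grid multiplies its length by $1+O(\eps)$. Now draw all segments between input points and grid points, and put a node at each crossing. This gives a planar graph of polynomial size, whose lengths we round to rationals. On it we cover $\{S:S\cap V\in\cF\}$.

\medskip
We turn to specific problems. Each asks for a min-cost spanning subgraph with the stated property.

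\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\underline{\textsc{Unbalanced Point-to-Point Connection}}\\
Given integer charges $b$, every component has non-negative charge.\\
\emph{Set family:} the quota family with $r=0$.
\end{minipage}}
\end{center}
\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\underline{\textsc{Multiroot Quota Tree}}\\
Given profits $b\ge0$, the component of each node $v$ has profit at least $r_v$.\\
\emph{Set family:} the quota family of $b,r$.
\end{minipage}}
\end{center}
\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\underline{$(T,k)$-\textsc{Constrained Forest}} ($(T,k)$-CF)\\
A component that meets $T$ contains at least $k$ nodes of $T$.\\
\emph{Set family:} $\{S:0<|S\cap T|<k\}$, with absorption number at most $1$.
\end{minipage}}
\end{center}

Monotone families also have absorption number at most $1$. Any constant number of monotone, proper, and $(T,k)$-CF requirements may be imposed together, along with either of the first two problems. This includes every combination tabulated in \cite{N} that does not involve \textsc{Steiner Network Augmentation}, whether or not the combined family is semi-uncrossable. Table~\ref{tbl} gives some instances. We know of no earlier improvement on these ratios in planar graphs, apart from special cases such as those in \cite{BCT,BHM,Le}.

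\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Problem & Known, all graphs & Here, planar graphs\\\hline
\textsc{Unbalanced Point-to-Point Connection} & $8+\eps$ \cite{ZX} & $1+\eps$\\
\textsc{Multiroot Quota Tree} & $8+\eps$ \cite{ZX} & $1+\eps$\\
Two $(T,k)$-CF requirements & $2+2$ \cite{WGMV} & $1+\eps$\\
A proper family and $(T,k)$-CF & $2$ \cite{N} & $1+\eps$\\
A monotone family & $3/2$ \cite{CDW} & $1+\eps$\\\hline
\end{tabular}
\caption{The new ratios hold in expectation. Only the first two rows rely on \cite{Le}.}\label{tbl}
\end{table}

\section{Proof of Theorem~\ref{t:main}}\label{s:main}

A node $v$ is a \textbf{terminal} if $\{v\}\in\cF$. We use the following facts throughout.
\begin{itemize}
\item A set without terminals is good. Adding non-terminals to a set outside $\cA$, or outside $\cF$, keeps it outside that family. Every non-terminal has $b(v)\ge0$.
\item If $V$ has a partition into good sets, each lying in one component of $J$, then $J$ is a cover.
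\item The assumptions on $\cF$ are preserved by contracting nodes, by passing to $\{S:S\cap W\in\cF\}$, and by adding \textbf{neutral} nodes, which do not affect membership.
\item A connected graph of cost $P$ contains at most $1+2P/\rho$ nodes at pairwise distances greater than $\rho>0$. This follows by walking around a spanning tree.
\end{itemize}
In a laminar family, the \textbf{children} of a set are the maximal members properly contained in it. Its \textbf{region} is the set minus its children.

\subsection{Growing moats}

Consider the following procedure \cite{GW,BHM} on a graph with edge costs. It maintains a partition into \textbf{clusters}, initially active singletons, and raises the variables $y_S$ of the active clusters at the same rate, starting from $0$. An edge $e$ is tight if the variables of the sets it covers sum to $c_e$. When an edge leaving an active cluster becomes tight, it is added to a forest, and its two clusters are replaced by their union, which is active. A stopping rule may declare an active cluster \textbf{dead}. A dead cluster does not grow, but it can still be merged.

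When all current clusters are dead, we prune: as long as a set that was ever declared dead is covered by exactly one forest edge, we delete that edge. Let $Z$ be the remaining forest, and let $\cD$ be the laminar family of dead sets not covered by $Z$.

\begin{lemma}\label{l:moat}
We have $c(Z)\le2\sum_Sy_S$. Every member of $\cD$ induces a connected graph and has a non-empty region, and these regions are exactly the components of $Z$.
\end{lemma}
\begin{proof}
Every cluster induces a subtree of the unpruned forest. Thus contracting the clusters of any moment turns $Z$ into a forest. In it no dead cluster has degree $1$, so the active clusters have average degree at most $2$. Hence $c(Z)=\sum_Sd_Z(S)y_S\le2\sum_Sy_S$.

Every merge involves an active cluster. By induction, each cluster has a node that lies in none of its dead proper subsets, so regions are non-empty. The final clusters belong to $\cD$, and no edge of $Z$ joins two regions. Two nodes of one region are joined by a path in the unpruned forest. If an edge of this path were deleted, then the dead set responsible for the first such deletion would belong to $\cD$ and separate the two nodes, which is impossible.
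\end{proof}

We now derive the decomposition behind our dynamic program. Let $N$ be a connected multigraph with non-negative weights $\omega$ on both nodes and edges, of total weight $\omega(N)$. The weight of a path includes its nodes. For $\emptyset\ne K\subseteq D$, the \textbf{radius of $D$ around $K$} is the least $\rho$ such that every node of $D$ is reached from $K$ by a path of weight at most $\rho$, not counting its first node.

\begin{lemma}\label{l:dec}
Let $\cP$ be a partition of $V(N)$ into connected sets, and let $k\ge2$ be an integer. There are $Z\subseteq E(N)$ with $\omega(Z)\le2\omega(N)/k$ and a laminar family $\cL$ containing $V(N)$ such that:
\begin{enumerate}[(i)]
\item every $D\in\cL$ is connected and has $d_N(D)\le k(k+1)$;
\item the non-empty regions of $\cL$ are the sets obtained by merging the parts of $\cP$ along $Z$;
\item the radii of the members of $\cL$ around their non-empty regions sum to at most $\omega(N)/(k-1)$.
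\end{enumerate}
\end{lemma}
\begin{proof}
Contract the parts of $\cP$ and grow moats using the edge weights. Declare a cluster $S$ dead as soon as $d_N(S)\le k$. Then $k\sum y_S\le\sum d_N(S)y_S\le\omega(N)$, so Lemma~\ref{l:moat} gives the bound on $\omega(Z)$. The family $\cD\cup\{V(N)\}$ satisfies (i) and (ii). We refine it to obtain (iii).

Going bottom up, we define for each $D\in\cD$ a number $g(D)$ such that any two nodes of $D$ are joined inside $D$ by a path of weight at most $g(D)$. Let $K$ be the region of $D$. In $N[D]$, contract $K$ to a node of weight $\omega(N[K])$ and each child $Q$ to a node of weight $g(Q)$. Call the result $N_D$. Let $t(Q)$ be the least weight of a path from $K$ to $Q$ in $N_D$, not counting its end nodes, and let $\Theta$ be a tree of such paths rooted at $K$. Let $g(D)$ be the weight of a heaviest path in $\Theta$. It has the required property.

Put $t^+(Q)=t(Q)+g(Q)$ and $t^+(K)=0$. Give each child $Q$ the interval $[t(Q),t^+(Q))$. Give each edge $xy$ of $N_D$ with $t^+(x)\le t^+(y)$ the interval $[t^+(x),t^+(x)+\omega(xy))$. Let $\rho_D\ge0$ be the least number that lies in at most $k$ intervals. Let $D^-$ be the union of $K$ and the children with $t^+(Q)\le\rho_D$. This set is connected and has radius at most $\rho_D$ around $K$.

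Consider an edge from $D^-$ to a child $Q\not\subseteq D^-$. If $t(Q)\le\rho_D$, then the interval of $Q$ contains $\rho_D$; otherwise the interval of the edge does. Since $d_N(Q)\le k$ and $d_N(D)\le k$, we get $d_N(D^-)\le k^2+k$.

Along a path of $\Theta$ directed away from $K$, the intervals are disjoint. Thus each number lies in at most two intervals of the heaviest path. Each number in $[0,\rho_D)$ lies in at least $k+1$ intervals altogether, so
\[
(k-1)\rho_D\le\omega(N_D)-g(D)=\omega_D+\sum_{Q\text{ child of }D}g(Q)-g(D).
\]
Here $\omega_D$ is the weight of the nodes and edges of $N[D]$ that are not inside a child. Summing over $D$ gives $(k-1)\sum\rho_D\le\omega(N)$. Let $\cL$ consist of $V(N)$ and all sets $D$ and $D^-$. The region of $D^-$ is $K$, and the region of $D$ is empty unless $D=D^-$.
\end{proof}

\subsection{Reduction to instances covered by one tree}

The subsequent subsections prove the following statement, where $\alpha=1$ if $\cB=\emptyset$.

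\begin{proposition}\label{p:tree}
In the setting of Theorem~\ref{t:main}, suppose that we are given a tree $T_0$ in $G$ whose edges cover $\cF$. For any fixed $\eta>0$, a cover of expected cost at most $\alpha\cdot\opt+\eta\,c(T_0)$ can be found in polynomial time.
\end{proposition}

We first deduce the theorem from it. The clustering below is that of \cite{BHM}. Without symmetry the clusters cannot be solved independently, because a component in one cluster may need nodes of another. We therefore solve them from the outside in.

\begin{lemma}\label{l:improve}
Assume Proposition~\ref{p:tree} and fix $0<\delta<1$. Given a forest $J$ that covers $\cF$, one can find in polynomial time a cover $J'$ with $\Ex\,c(J')\le\alpha\cdot\opt+(2\alpha+4)\delta\,c(J)$.
\end{lemma}
\begin{proof}
Contract the components of $(V,J)$, give each component $Q$ a budget $c(J[Q])/\delta$, and grow moats. The growth of a cluster is charged to a component in it that has budget left, and the cluster dies when there is none. We view clusters as subsets of $V$. Let $\cM(Q)$ be the clusters that charged a positive amount to $Q$. All budgets are spent, and the variables of the sets covered by an edge set $I$ sum to at most $c(I)$. Hence
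\begin{equation}\label{e:budget}
\sum\{c(J[Q]): I\text{ covers all sets in }\cM(Q)\}\le\delta\,c(I)\qquad\text{for all }I\subseteq E.
\end{equation}
Order $\cD$ as $D_1,D_2,\dots$ with supersets first, and let $R_j$ be the region of $D_j$. Then $R_i\cap D_j=\emptyset$ for $i<j$. If $Q\subseteq R_j$, then all sets in $\cM(Q)$ lie in $D_j$, since $Q$ had no budget when $D_j$ died. The edges of $J\cup Z$ in $R_j$ form a tree $T_j$, and $\sum c(T_j)\le(1+2/\delta)c(J)$ by Lemma~\ref{l:moat}.

\emph{The algorithm.} We compute edge sets $I_1,I_2,\dots$ in turn. Let $W_j\subseteq D_j$ be the union of the sets in $\bigcup_{Q\subseteq R_j}\cM(Q)$ that are not covered by $I_1\cup\dots\cup I_{j-1}$. The components of $J$ in $W_j\cap R_j$ are \textbf{released}. Instance $j$ is obtained from $G$ by contracting the components of $J$ in $W_j\setminus R_j$, and its family is $\{S:S\cap W_j\in\cF\}$. Its terminals lie in $W_j\cap R_j$. Both $T_j$ and $J[W_j\cap R_j]$ cover its family.

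Apply Proposition~\ref{p:tree} with $T_j$ and $\eta=\delta^2$, and let $I_j$ be the cheaper of the result and $J[W_j\cap R_j]$. Discard the components of $I_j$ that miss $W_j\cap R_j$. At the end let $I=\bigcup I_j$, and note that $c(I)\le c(J)$. Let $J'$ consist of $I$ and the edges of all unreleased components of $J$.

\emph{Feasibility.} The blocks of step $i$ are the sets $K\cap W_i$, where $K$ is a component of $I_i$ in instance $i$ that meets $W_i\cap R_i$. They are good. Their union consists of the components released at step $i$ and some contracted components $Q$. Such a $Q$ is joined to $R_i$ in $I_i\cup J$. So for $j>i$, the set $I_i$ covers every cluster $S$ with $Q\subseteq S\subseteq D_j$. It follows that the blocks of step $i$ are disjoint from all later sets $W_j$. In particular, $Q$ is never released, and so each block lies in one component of $J'$. The blocks of all steps, together with the remaining components of $J$, partition $V$. Hence $J'$ is a cover.

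\emph{Cost.} If $Q$ is unreleased, then $I$ covers all of $\cM(Q)$. By \eqref{e:budget}, $c(J')\le c(I)+\delta c(J)$.

Let $H$ be an optimal cover. Define $W'_j\subseteq W_j$ like $W_j$, using only sets not covered by $H\cup I$. The sets $X_j=W'_j\setminus\bigcup_{i>j}W'_i$ are pairwise disjoint. Each is a union of components of $H$ and also of components of $J$, and $R_j\cap W'_j\subseteq X_j$. Thus $W_j$ is partitioned into components of $H$ in $X_j$, components of $J$ in $R_j\setminus W'_j$, and contracted components outside $X_j$. Therefore $H[X_j]\cup J[R_j\setminus W'_j]$ is feasible for instance $j$. By \eqref{e:budget} applied to $H\cup I$, the optima of the instances sum to at most $\opt+2\delta c(J)$, for every outcome of the random choices. Applying Proposition~\ref{p:tree} conditionally at each step gives
\[
\Ex\,c(I)\le\alpha(\opt+2\delta c(J))+\delta^2(1+2/\delta)c(J),
\]
and the lemma follows.
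\end{proof}

Take the least $t$ such that the edges of cost at most $t$ form a cover. A spanning forest of these edges costs at most $n\cdot\opt$. Start with this forest and apply Lemma~\ref{l:improve} $O(\log n)$ times, removing cycles after each round. With $\gamma=(2\alpha+4)\delta\le1/2$, the final expected cost is at most $(\alpha/(1-\gamma)+\gamma)\opt$. For small $\delta$ this proves Theorem~\ref{t:main}.

\subsection{Bricks, cells, and sites}

We turn to Proposition~\ref{p:tree}. Let $\tau=c(T_0)\ge\opt$; we may assume that $\tau>0$. All terminals lie in $T_0$. Fix a new small constant $\delta\le1/2$ with $1/\delta$ an integer. We will find a cover of expected cost $\alpha\cdot\opt+O(\delta)\tau$. From now on, $O(\cdot)$ may depend on $\alpha$ and $q$ but not on $\delta$, while a \textbf{bounded} quantity may depend on all three.

Delete the edges that cost more than $\tau$, and keep only the component containing $T_0$. Replace $c_e$ by $2(\lfloor nc_e/(\delta\tau)\rfloor+1)$. Up to scaling, this increases the cost of each forest by at most $\delta\tau$. So we assume that the costs are polynomially bounded integers, each at least $2$.

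Fix an embedding of $G$, and let $M$ be a connected subgraph. Cutting along $M$ turns each face of $M$, with the part of $G$ inside it, into a plane graph $B$ bounded by a cycle. We call $B$ a \textbf{brick}, and the nodes of its boundary cycle \textbf{corners}. Corners are copies of nodes of $M$. Subgraphs of bricks are identified with their images in $G$. We use the following weak form of the mortar graph theorem \cite{BKM}; see \cite[Definition~2 and Theorem~4]{BDT}, applied to the node set of $T_0$.

\begin{theorem}[\cite{BKM}]\label{t:mortar}
One can find in polynomial time a connected subgraph $M$ containing $V(T_0)$, with $c(M)\le9\tau/\delta$, such that the boundary of each brick $B$ consists of four consecutive paths $P_W,P_N,P_E,P_S$ with the following properties.
\begin{enumerate}[(i)]
\item The paths $P_W,P_E$ of all bricks have total cost at most $2\delta\tau$.
\item $P_N$ is a shortest path in $B$. Each proper subpath of $P_S$ costs at most twice the distance in $B$ between its ends.
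\item $P_S$ contains at most $\kappa=O(\delta^{-3})$ \textbf{anchors}, such that every node $x$ of $P_S$ is within distance $\dist_B(x,P_N)$, along $P_S$, of an anchor.
\end{enumerate}
\end{theorem}

Subdivide each edge outside $M$ into unit edges, using neutral nodes. Every such unit edge has an end outside $M$. Set
\[
\Lambda=2^{1/\delta},\qquad L=\Lambda/\delta^2,\qquad\lambda=\delta^2/\kappa .
\]
An \textbf{arc} is a subpath of the boundary cycle of a brick, or the whole cycle.

\begin{lemma}\label{l:arcs}
One can find at most $2\kappa+2$ \textbf{special arcs} in each brick, of overall cost $O(\delta)\tau$, with the following property. A set $P$ of corners of $B$ at pairwise distances at most $\sigma$ in $B$ lies either in the union of the special arcs, or in one arc of cost at most $\sigma/\lambda$.
\end{lemma}
\begin{proof}
Let $a=c(P_W)+c(P_E)$, and let $z$ be $\lambda$ times the perimeter of $B$. The special arcs are the following neighborhoods along the cycle: radius $2(a+z)$ around $P_W$ and around $P_E$; radius $z$ around each anchor $s$; and radius $4z$ around a node $s'$ of $P_N$ closest to $s$. They cost at most $9a+18\kappa z$, which sums to $O(\delta)\tau$ over all bricks.

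If $\sigma\ge z$, use the whole cycle. Let $\sigma<z$. If $P$ meets $P_W\cup P_E$, then by (ii) it lies in the first two special arcs. If $P$ lies in the interior of $P_N$, or in the interior of $P_S$, then it lies in an arc of cost at most $2\sigma\le\sigma/\lambda$. Otherwise $P$ meets both interiors. By (iii), every $x\in P\cap P_S$ is within $z$ of an anchor $s$ along $P_S$. For $y\in P\cap P_N$ we then have $\dist_B(s,s')\le\dist_B(s,y)\le2z$, so $y$ is within $4z$ of $s'$ along $P_N$.
\end{proof}

For a node $v$ of a brick $B$, let $\pi(v)$ be a closest corner, and let $\dep(v)=\dist_B(v,\pi(v))$ be its \textbf{depth}. We use the following theorem \cite{KPR,FT}. For a planar graph and $\Delta>0$, one can sample in polynomial time a partition of the nodes such that nodes in the same part are at distance at most $\Delta$, and each pair $u,v$ is separated with probability $O(\dist(u,v)/\Delta)$.

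Choose $s\in[0,1)$ uniformly, and put $\ell_i=\Lambda^{i-s}$ and $\Delta_i=\Lambda\ell_i/\delta$. Band $i$ of a brick consists of its nodes with $\ell_i\le\dep(v)<\Lambda\ell_i$. Intersect each non-empty band with a random partition of the brick with parameter $\Delta_i$. The resulting sets are the \textbf{cells}; they partition $V\setminus V(M)$. For a cell $C$ in band $i$, write $\ell_C=\ell_i$ and $\Delta_C=\Delta_i$.

Let $uv$ be a unit edge with $1\le\dep(u)\le\dep(v)$. Its ends lie in different bands with probability at most $\delta\log_2(1+1/\dep(u))$. If both lie in band $i$, then $\Delta_i\ge\dep(u)/\delta$. Hence
\begin{equation}\label{e:cross}
\Pr[u,v\text{ lie in different cells}]=O(\delta/\dep(u)).
\end{equation}

For each cell $C$, choose a node $v\in C$ and call $\pi(v)$ the \textbf{base} of $C$. Insert a new element into the boundary cycle next to the base, joined to it by an edge of cost $0$. This is the \textbf{site of $C$}. The corners are also called sites, and $U$ is the set of all sites. Each site is \textbf{located} at a node of $M$; the site of a cell has the location of its base. From now on, cycles and arcs include the inserted sites. The \textbf{home} $h(v)\in U$ of a node in a cell is the site of that cell. The home of a node of $M$ is an arbitrary corner located at it.

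A set \textbf{splits} another set if it contains some but not all of its elements. A \textbf{hierarchy} is a laminar family on $U$ that contains $U$, in which each non-singleton is the union of two children.

\begin{lemma}\label{l:hier}
One can find in polynomial time $E_1\subseteq E(M)$ with $c(E_1)\le\delta\tau$ and a hierarchy $\cX$ with the following property. Call the components of $(V(M),E_1)$ \textbf{hubs}. Each $X\in\cX$ is covered by a bounded number of cycle edges, and it splits the set of sites located in a hub for a bounded number of hubs.
\end{lemma}
\begin{proof}
Give the faces of $M$ their breadth-first levels in the dual graph, and let $t=9/\delta^2$. For some residue $a\in\{0,\dots,t-1\}$, the edges between levels $j$ and $j+1$, over all $j\equiv a\pmod t$, cost at most $c(M)/t\le\delta\tau$. Let $E_1$ be these edges.

Form a graph $R$ whose nodes are the sites, the bricks, and the hubs. It contains the cycles, and it joins each site to its brick and to the hub in which it is located. This graph is planar: draw each cycle inside its face, join the sites to their locations, contract $E_1$, and delete the rest of $M$.

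Let $j\equiv a\pmod t$, and let $Y$ be a component of the dual graph restricted to levels greater than $j$. The remaining faces are also connected in the dual. So the boundary of $Y$ is a simple cycle of $M$. It lies in $E_1$, and hence in one hub. This hub separates, in $R$, the bricks and sites of $Y$ from all other bricks and sites. The piece of $Y$ consists of its bricks of level at most $j+t$, their sites, and the adjacent hubs. The levels up to $a$ form one more piece. Every $2$-connected subgraph of $R$ lies in a piece.

Bricks sharing an edge are at distance at most $4$ in $R$. Thus each piece has radius at most $4t$, around the separating hub or the root face. A planar graph of radius $\rho$ has treewidth at most $3\rho+1$ \cite{RS}, so $R$ has bounded treewidth.

Compute a rooted binary tree decomposition of $R$ of bounded width in which each site is assigned its own leaf bag containing it. For each bag, take the set $X$ of sites assigned at or below it. The non-empty sets $X$ form a hierarchy. If a cycle edge covers $X$, then the bag contains one of its ends. If $X$ splits the sites of a hub, then the bag contains the hub or one of its sites. Each site has two cycle edges and one hub, and the lemma follows.
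\end{proof}

\subsection{Packages}

Let $E_0$ consist of $E_1$ and all paths $P_W,P_E$. We buy $E_0$, at cost at most $3\delta\tau$. The \textbf{price} $p(\cdot)$ of a subgraph is the cost of its edges outside $E_0$, and $\dist_p$ is the corresponding distance in $G$. The next lemma is our only use of $k$-MST.

\begin{lemma}\label{l:list}
Given a non-empty $R\subseteq V$ of bounded size and a set $W$ of non-terminals, one can compute in polynomial time a list of connected subgraphs with the following property. For each connected subgraph $G'$ containing $R$ there is a position in the list whose entry $G''$ contains $R$ and satisfies
\[
b(V(G'')\cap W)\ge b(V(G')\cap W),\qquad\Ex\,p(G'')\le(\alpha+\delta)p(G').
\]
\end{lemma}
\begin{proof}
If $\cB=\emptyset$, we take $b=r=0$, and an optimal Steiner tree on $R$ suffices \cite{DW}.

In general, first consider finding a cheapest tree that contains given required nodes and collects a given amount of polynomially bounded integer profit. This reduces to planar $k$-MST. Give each required node a bonus exceeding the total profit, and increase the target by all the bonuses. Then attach $n+1$ leaves of price $0$ per unit of profit, and let $k$ be $n+1$ times the target.

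There is $\Gamma\subseteq V(G')$ with $|\Gamma|\le1+2/\delta$ such that all of $G'$ is within $\rho=\lfloor\delta p(G')\rfloor$ of $\Gamma$. Let $W'=\{v\in W:b(v)>0,\ \dist_p(v,\Gamma)\le\rho\}$. If $W'\subseteq V(G')$, ask for a tree containing $R\cup W'$.

Otherwise let $v^*$ have the largest charge in $W'\setminus V(G')$. Require $R$, $\Gamma$, and all nodes of $W'$ with charge above $b(v^*)$; these all lie in $G'$. Give each $v\in W'\setminus\{v^*\}$ with $b(v)\le b(v^*)$ the profit $\lfloor nb(v)/b(v^*)\rfloor$, and give all other nodes profit $0$. Ask for the profit of $G'$, and add to the answer a cheapest path from $\Gamma$ to $v^*$. Rounding loses charge at most $b(v^*)$, and $v^*$ restores it. There are polynomially many choices of $\Gamma$, $\rho$, $v^*$ and the target, and we try them all.
\end{proof}

A \textbf{package} consists of a connected subgraph of $G$, a subset $Y$ of its nodes called its \textbf{claim}, and a non-empty set of sites containing $h(Y)$ called its \textbf{footprint}. Its price is the price of its subgraph. Only claimed nodes will count toward making a set good. The footprint says where in the hierarchy the package is visible. Two packages \textbf{touch} if their subgraphs intersect and their footprints also intersect.

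A \textbf{territory} of a cell $C$ in a brick $B$ is either $C$ itself, or a set $\{v\in C:\dist_B(v,\Gamma)\le\delta\ell_C/2\}$ with $\Gamma\subseteq C$ and $|\Gamma|\le4L/\delta$. The algorithm computes the following \textbf{catalogue} of polynomially many packages.
\begin{itemize}
\item Each hub, claiming its nodes. Its footprint is the set of sites located in it.
\item Each arc, with its sites as footprint, and each special arc, with its whole cycle as footprint. Also a cheapest path between each two nodes, with each possible one-site footprint. These packages claim nothing.
\item \textbf{Cell packages.} Take a cell $C$, a territory $C'$, a value $\theta\in\{r_v:v\in C\}$, and a non-empty set $R$ of at most $L+q$ nodes. Apply Lemma~\ref{l:list} with $W=\{v\in C':r_v\le\theta\}$. Each resulting subgraph claims its nodes in $W$. It is listed with every footprint that consists of the site of $C$ and at most $L$ corners.
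\end{itemize}
A collection of objects with footprints is \textbf{$w$-thin} if each $X\in\cX$ splits at most $w$ of the footprints, and each single site is the entire footprint of at most $w$ objects.

\begin{lemma}\label{l:plan}
The catalogue contains a collection $\Pi$ of packages with disjoint claims, including all hubs, which can be partitioned into \textbf{groups} such that:
\begin{enumerate}[(i)]
\item each group contains a hub and is connected under touching, and the union of its claims is good;
\item $\Pi$ is $w$-thin for a bounded $w$, and it has at most $L$ packages of each cell;
\item the expected total price of $\Pi$ is at most $\alpha\cdot\opt+O(\delta)\tau$;
\item the distances $\dist_p$ from the cell packages to the bases of their cells have expected sum $O(\delta L)\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an optimal forest $H$, independently of the cells, in which every component with an edge contains a terminal. Let $V(H)$ be the set of ends of its edges. We first build packages from $H$, and then replace them by packages from the catalogue. Along the way we \textbf{mark} cycle edges. Initially we mark those of cost $0$, and one copy of each edge of $H$ that lies in $M$.

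\emph{Step 1: cutting $H$.} Assign each edge of $H$ outside $M$ to the cell of its deeper end, breaking ties arbitrarily. If its other end is not in that cell, the edge is \textbf{crossing}, and this other end is its \textbf{joint}. Let $H_C$ be the set of edges assigned to $C$, and let $m_C$ be the number of crossing edges with an end in $C$. Their joints are the joints of $C$. We ignore cells that miss $V(H)$.

Let $\sigma$ be the sum, over the crossing edges, of the depths of their joints. By \eqref{e:cross}, $\Ex\,\sigma=O(\delta)\tau$. A crossing edge with joint $u$ has ends in at most two cells, and each of these has $\ell_C\le\dep(u)+1$. Thus
\[
\mu:=\sum_C(m_C\ell_C+|H_C|)\le2\sigma+3\tau,\qquad\Ex\,\mu=O(\tau).
\]
Consider the forest with edge set $H_C$ on $V(H)\cap C$ and the joints of $C$. Each of its trees contains a joint, because each node of $V(H)$ is connected in $H$ to $M$. So there are at most $m_C$ trees. Each tree claims its nodes in $C$. Extend it by a shortest path from each of its joints $u$ to $\pi(u)$. Over all cells these paths cost at most $2\sigma$.

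Let $P_C$ consist of the base of $C$ and the corners $\pi(u)$ for the joints $u$ of $C$. Each of them is within $\Lambda\ell_C+1\le\Delta_C$ of $C$. So their pairwise distances in the brick are at most $3\Delta_C$.

\emph{Step 2: separating the claims.} Call $C$ \textbf{heavy} if $m_C\ell_C+|H_C|>L\ell_C$, and \textbf{light} otherwise.

In a light cell, as long as two of the subgraphs have claims at distance at most $\delta\ell_C$ in the brick, join them by a shortest path and unite their claims. This costs at most $\delta\mu$ overall. The resulting subgraphs are the packages of $C$, and the corners $\pi(u)$ of their joints are their \textbf{attachments}. There are at most $m_C\le L$ packages, each with at most $L$ attachments. In each claim choose a maximal set of nodes at pairwise distances greater than $\delta\ell_C/2$. Its size is at most $m_C+4|H_C|/(\delta\ell_C)\le4L/\delta$, so it defines a territory containing the claim. The territories of different packages are disjoint.

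In a heavy cell, divide the corners $\pi(u)$ among $P_W$, $P_E$, the interior of $P_N$, and the interior of $P_S$. For each non-empty class take the minimal subpath of that side containing it. By Theorem~\ref{t:mortar}(ii), and since $P_W,P_E$ have price $0$, each subpath has price $O(\Delta_C)$. Mark its edges. Join the subpaths by at most three paths of cost at most $3\Delta_C$ each. Together with the extended trees they form a single package, with claim $V(H)\cap C$ and territory $C$. Its attachments are one corner of each subpath. The extra price is $O(\delta)\mu$ overall, because $\Delta_C=\delta L\ell_C$ sums to at most $\delta\mu$ over the heavy cells.

\emph{Step 3: choosing footprints.} Call a cell special if $P_C$ lies in the union of the special arcs. For every other cell, Lemma~\ref{l:arcs} gives an arc $I_C$ of cost at most $3\Delta_C/\lambda$ that contains $P_C$ and the site of $C$. These arcs have total cost at most $3\delta L\mu/\lambda$. Mark every edge that lies in more than $L/\lambda$ of them. This costs at most $3\delta\mu$. The maximal arcs of marked edges are the \textbf{runs}.

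Let $\Pi$ consist of the hubs, the runs, the special arcs (with whole cycles as footprints), and the packages of the cells. If $C$ is special, or if all edges of $I_C$ are marked, then the footprint of each package of $C$ is just the site of $C$. Otherwise $C$ is \textbf{exposed}, and the footprint also includes the attachments.

Fix a cycle edge $e$. If $C$ is exposed and $e\in I_C$, then $I_C$ contains the first unmarked edge in one of the two directions starting at $e$. So $e$ lies in $I_C$ for at most $2L/\lambda$ exposed cells. A set $X\in\cX$ can split the footprint of a run, of a special arc, or of a package of an exposed cell $C$ only if it is covered by an edge of, respectively, the run, the cycle, or $I_C$. Lemma~\ref{l:hier} now bounds the number of split footprints, including those of hubs. A single site is the footprint of at most $L+2$ packages. This proves (ii).

\emph{Step 4: the groups.} Link each run and each special arc to the hubs that it meets. Link each package of a cell to the hubs of its attachments. The groups are the components under these links.

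A run, a special arc, or a package of an exposed cell touches all hubs linked to it. For a package of an unexposed cell, each attachment lies on a special arc or a run whose footprint contains the site of the cell. The package touches this arc, which touches the hub of the attachment. So each group is connected under touching. This argument uses only the footprints of the packages of cells and the fact that they contain their attachments.

Every node of $V(H)\cup V(M)$ is claimed exactly once. The package built from a tree with a joint $u$ is in the group of the hub of $\pi(u)$; in a heavy cell this is due to the marked subpaths. A joint is either a corner or a joint of its own cell. Hence the two ends of each edge of $H$ outside $M$ are claimed in the same group. For edges in $M$ this holds because they are marked. So the union of the claims of a group is a union of components of $(V,H)$, and it is good.

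The total price so far is at most $\opt+2\sigma+O(\delta)(\mu+\tau)$, whose expectation is $\opt+O(\delta)\tau$.

\emph{Step 5: passing to the catalogue.} Let $Y$ be the union of the claims of a group. The nodes of $Y\setminus V(M)$ are non-terminals. By absorption, at most $q$ of them, which we call essential, form together with $Y\cap V(M)$ a set outside $\cA$.

For each package of a cell, let $R$ consist of its attachments and the essential nodes in its claim, and let $\theta$ be the largest quota in its claim. Replace it by the catalogue package that Lemma~\ref{l:list} provides for its subgraph, $R$, $\theta$ and its territory, keeping the footprint. The claims remain disjoint, since the territories are disjoint. The groups remain connected, since the attachments are kept.

The new union of the claims of a group consists of $Y\cap V(M)$, the essential nodes, and other non-terminals, so it is outside $\cA$. Its charge has not decreased and its largest quota has not increased, so it is outside $\cB$. This proves (i). Expected prices grow by a factor of at most $\alpha+\delta$, which proves (iii). Finally, the sum in (iv) is at most $\sum_C3m_C\Delta_C\le3\delta L\mu$.
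\end{proof}

\subsection{The dynamic program}

Let $k'=L(L+1)$. A non-empty good set $S\subseteq V$ is \textbf{admissible} if it can be obtained as follows. Choose $S_0\subseteq V(M)$ with $d_M(S_0)\le k'$, and take all nodes whose homes are located in $S_0$. Then remove at most $k'$ claims of catalogue packages, and add at most $k'$ such claims. Since $M$ is connected, $S_0$ is determined up to complement by the edges that cover it. Thus the admissible sets can be listed in polynomial time.

A \textbf{solution for $S$} is an edge set $J$ together with a partition of $S$ into good \textbf{blocks}, each lying in one component of $J\cup E_0$. The edges may leave $S$. We process the admissible sets by increasing size. For each we store at most one solution, and let $\val(S)$ be its price, or $\infty$ if there is none.

For $\emptyset\ne\Gamma\subseteq V$, let $\rho(S,\Gamma)$ be the least $\rho\ge0$ such that $\{v\in S:\dist_p(v,\Gamma)\le\rho\}$ contains all terminals of $S$ and is not in $\cA$. It is finite because $S$ is good.

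A \textbf{configuration for $S$} is a $w'$-thin collection of catalogue packages and of solved admissible sets $S'\subsetneq S$, where the footprint of $S'$ is $h(S')$. The bounded number $w'$ is fixed in Lemma~\ref{l:value}. We require the following.
\begin{itemize}
\item[(C1)] The chosen sets and the claims are pairwise disjoint subsets of $S$, and together they contain all terminals of $S$.
\item[(C2)] If packages are chosen, then they are connected under touching, and the union $K$ of their claims is not in $\cB$. In this case the configuration also specifies a non-empty set $\Gamma$ of at most $1+2/\delta$ nodes of their subgraphs.
\end{itemize}
Its \textbf{value} is the sum of $\val(S')$ over its sets and of the prices of its packages, plus $q\cdot\rho(S,\Gamma)$ if it has packages. Note that $K$ may belong to $\cA$. The algorithm finds a configuration of minimum value and stores the solution given by the next lemma.

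\begin{lemma}\label{l:repair}
A configuration for $S$ can be turned in polynomial time into a solution for $S$ whose price is at most its value.
\end{lemma}
\begin{proof}
Take the subgraphs of the packages and the stored solutions of the chosen sets. The blocks of these solutions, together with the remaining nodes as singletons, partition $S\setminus K$ into good blocks. If there are no packages, we are done.

Otherwise $K\cup\Gamma$ lies in one component. Let $W$ be the set that defines $\rho(S,\Gamma)$, and let $B_1,\dots,B_m$ be the blocks that meet $W$. The set $K\cup B_1\cup\dots\cup B_m$ is $W$ plus non-terminals, so it is not in $\cA$. By absorption, the union of $K$ with at most $q$ of these blocks is not in $\cA$, and we find them by enumeration. This union is not in $\cB$ either, being a disjoint union of sets outside $\cB$. Make it one block, and connect each selected $B_i$ to $\Gamma$ by a path of price at most $\rho(S,\Gamma)$.
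\end{proof}

\begin{lemma}\label{l:inner}
A configuration of minimum value, if one exists, can be found in polynomial time.
\end{lemma}
\begin{proof}
Enumerate $\Gamma$ and $\theta\in\{0\}\cup\{r_v:v\in V\}$. Allow only packages whose claims lie in $S$ and have all quotas at most $\theta$, and replace the condition $K\notin\cB$ by $b(K)\ge\theta$.

The conditions in (C1) on a node $v$ involve only objects whose footprints contain $h(v)$. Likewise, two touching packages have a common site, at which we record that they touch. We process $\cX$ bottom up. A partial collection for $X$ consists of objects whose footprints meet $X$. It obeys (C1) at the sites of $X$, and thinness for the members of $\cX$ contained in $X$. Its signature records:
\begin{itemize}
\item the at most $w'$ objects whose footprints are split by $X$;
\item the partition of the packages among them into components, under the touches recorded in $X$;
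\item the number of components without a split package, which must be $0$ or $1$;
\item the nodes of $\Gamma$ that lie in its packages;
\item the sum of the values $\val$ and the prices of its unsplit objects.
\end{itemize}
Each site is in at most $2w'$ footprints and prices are polynomially bounded integers, so there are polynomially many signatures. Collections with equal signatures have the same extensions. So for each signature we keep one whose unsplit packages claim the largest total charge.

At a singleton we enumerate all collections of at most $2w'$ objects. At a set with two children we combine every two stored collections that agree on the objects whose footprints meet both children. The two signatures determine the new one. At $U$ we take a cheapest entry with exactly one component, all of $\Gamma$, and charge at least $\theta$. Configurations without packages are found in the same way.
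\end{proof}

\begin{lemma}\label{l:value}
For a suitable bounded $w'$, the algorithm always finds a solution for $V$, and $\Ex\,\val(V)\le\alpha\cdot\opt+O(\delta)\tau$.
\end{lemma}
\begin{proof}
Take $\Pi$ from Lemma~\ref{l:plan}. Form a multigraph $N$ whose nodes are the packages of $\Pi$, weighted by their prices. It has three kinds of edges.
\begin{enumerate}[(a)]
\item Touching packages of the same group are joined by an edge of weight $0$.
\item Each edge of $M$ between distinct hubs joins these hubs, and is weighted by its price.
\item Each cell package is joined to the hub containing the base of its cell. The weight is the distance $\dist_p$ from the package to the base.
\end{enumerate}
The graph $N$ is connected. By Lemma~\ref{l:plan} and $c(M)\le9\tau/\delta$, we have $\Ex\,\omega(N)=O(\delta L)\tau$. Apply Lemma~\ref{l:dec} to the groups, with $k=L$. Let $\rho_D$ be the radius of $D\in\cL$ around its region, or $0$ if the region is empty. Then
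\begin{equation}\label{e:small}
\Ex\Big[\omega(Z)+\sum_{D\in\cL}\rho_D\Big]=O(\delta)\tau .
\end{equation}
The edges of $Z$ join distinct groups, so they are of kinds (b) and (c). Realize each by a catalogue package of the same price that touches both its ends and claims nothing. For (b) use a one-edge arc. For (c) use a path whose footprint is the site of the cell. Adding these \textbf{connectors} to $\Pi$ keeps it thin, with a larger bounded parameter.

For $D\in\cL$, let $S(D)$ consist of the nodes claimed in $D$ and the unclaimed nodes whose homes are located in hubs of $D$. This set is good, since $D$ is a union of groups and unclaimed nodes are non-terminals. It is admissible: take for $S_0$ the nodes of the hubs in $D$. The edges of $M$ covering $S_0$ give edges of kind (b) that cover $D$, and the claims to be removed or added give such edges of kind (c). Disjoint sets $D$ give disjoint sets $S(D)$. Proper inclusions are preserved too, because every group contains a hub. Also, $S(V(N))=V$.

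We form a configuration for $S(D)$ from the sets $S(Q)$ for the children $Q$ of $D$, together with the packages and connectors in the region of $D$. Condition (C1) holds, since all terminals are claimed by hubs. If the region is non-empty, then its packages and connectors are connected under touching, and their claims have a good union.

To check thinness, let $X\in\cX$ split $h(S(Q))$. This set lies in the union of the footprints of the packages of $Q$, and $Q$ is connected in $N$. The ends of an edge of kind (a) or (c) have intersecting footprints. The footprints of the ends of an edge of kind (b) contain the two ends of a corresponding cycle edge. Hence $X$ splits the footprint of a package of $Q$, or it is covered by a cycle edge between two hubs of $Q$. The children are disjoint, so this happens for a bounded number of them. Moreover, each $S(Q)$ contains a node of $M$, and distinct nodes of $M$ have distinct homes. So a single site is the footprint of at most one $S(Q)$. These bounds determine $w'$.

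If the region is non-empty, let $P_D$ be the total price of its packages and connectors. Their subgraphs have a connected union. Choose $\Gamma$ in this union, with $|\Gamma|\le1+2/\delta$, such that the whole union is within $\delta P_D$ of $\Gamma$. By the choice of weights in $N$, every node claimed in $D$ is within $\rho_D+\delta P_D$ of $\Gamma$. The nodes claimed in $D$ form a good set that contains all terminals of $S(D)$. Therefore $\rho(S(D),\Gamma)\le\rho_D+\delta P_D$.

Put $P_D=0$ for empty regions. By induction on $\cL$ and Lemma~\ref{l:repair}, every $S(D)$ is solved, and
\[
\val(S(D))\le\sum_{Q\text{ child of }D}\val(S(Q))+(1+q\delta)P_D+q\rho_D .
\]
Thus $\val(V)\le(1+q\delta)(p(\Pi)+\omega(Z))+q\sum_D\rho_D$, where $p(\Pi)$ is the total price of $\Pi$. The lemma follows from Lemma~\ref{l:plan}(iii) and \eqref{e:small}.
\end{proof}

The stored solution for $V$, together with $E_0$, is a cover of expected cost $\alpha\cdot\opt+O(\delta)\tau$. Partly used subdivided edges can be dropped, since their inner nodes are neutral. This proves Proposition~\ref{p:tree}, and with it Theorem~\ref{t:main}.

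\section{Concluding remarks}

Among disjointness compliable families, semi-uncrossability says that if a collection of disjoint good sets repairs a set, then one of them already does. In general graphs this property yields ratio $2$ \cite{N}. We showed that in planar graphs it yields an approximation scheme, which survives any constant number of combinations and the addition of one quota family.

The degree of our polynomial running time grows exponentially in a power of $1/\eps$, and we made no attempt to reduce it. Our proof does not cover \textsc{Steiner Network Augmentation}, whose family need not be disjointness compliable. It also does not cover the union of two quota families with unrelated binary charges, since Lemmas~\ref{l:list} and~\ref{l:inner} maximize a single charge.

\begin{thebibliography}{99}

\bibitem{AK} S.~Arora and G.~Karakostas. A $2+\eps$ approximation algorithm for the $k$-MST problem. \emph{Mathematical Programming}, 107, 2006.

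\bibitem{BHM} M.~Bateni, M.~Hajiaghayi, and D.~Marx. Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. \emph{J. ACM}, 58(5), 2011.

\bibitem{BCT} C.~Bazgan, B.~Cou\"etoux, and Z.~Tuza. Complexity and approximation of the constrained forest problem. \emph{Theoretical Computer Science}, 412, 2011.

\bibitem{BDT} G.~Borradaile, E.~D. Demaine, and S.~Tazari. Polynomial-time approximation schemes for subset-connectivity problems in bounded-genus graphs. \emph{Algorithmica}, 68, 2014. Numbering as in arXiv:0902.1043.

\bibitem{BKM} G.~Borradaile, P.~Klein, and C.~Mathieu. An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs. \emph{ACM Trans. Algorithms}, 5(3), 2009.

\bibitem{CDW} B.~Cou\"etoux, J.~M. Davis, and D.~P. Williamson. A 3/2-approximation algorithm for some minimum-cost graph problems. \emph{Mathematical Programming}, 150:19--34, 2015.

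\bibitem{DW} S.~E. Dreyfus and R.~A. Wagner. The Steiner problem in graphs. \emph{Networks}, 1:195--207, 1971.

\bibitem{FT} J.~Fakcharoenphol and K.~Talwar. An improved decomposition theorem for graphs excluding a fixed minor. In \emph{RANDOM-APPROX}, 2003.

\bibitem{FSS} Z.~Friggstad, M.~R. Salavatipour, and H.~Sun. Approximation algorithms for the generalized point-to-point problem. In \emph{WADS}, 2025.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM J. Comput.}, 24(2):296--317, 1995.

\bibitem{HKKN} M.~Hajiaghayi, R.~Khandekar, G.~Kortsarz, and Z.~Nutov. On fixed cost $k$-flow problems. \emph{Theory Comput. Syst.}, 58(1):4--18, 2016.

\bibitem{K} P.~Klein. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. \emph{SIAM J. Comput.}, 37(6), 2008.

\bibitem{KPR} P.~Klein, S.~Plotkin, and S.~Rao. Excluded minors, network decomposition, and multicommodity flow. In \emph{STOC}, 1993.

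\bibitem{KKL} G.~Kortsarz, R.~Krauthgamer, and J.~R. Lee. Hardness of approximation for vertex-connectivity network design problems. \emph{SIAM J. Comput.}, 33(3), 2004.

\bibitem{Le} H.~Le. Planar graphs embed into graphs with treewidth $O(\log n/\eps)$. arXiv:2611.31072, 2026.

\bibitem{N} Z.~Nutov. Extending the primal-dual 2-approximation algorithm beyond uncrossable set families. arXiv:2307.08270, 2023.

\bibitem{NV} Z.~Nutov and A.~Vaknin. Approximation and parameterized algorithms for covering disjointness-compliable set families. arXiv:2512.20180, 2025.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. III. Planar tree-width. \emph{J. Combin. Theory Ser. B}, 36:49--64, 1984.

\bibitem{WGMV} D.~P. Williamson, M.~X. Goemans, M.~Mihail, and V.~V. Vazirani. A primal-dual approximation algorithm for generalized Steiner network problems. \emph{Combinatorica}, 15(3):435--454, 1995.

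\bibitem{ZX} J.~Zhao and M.~Xiao. A local-to-global approximation framework for covering disjointness-compliable set families. arXiv:2611.29237, 2026.

\end{thebibliography}
\end{document}
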